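# A Direct Proof of Rapid Infeasibility Detection in Sequential Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke, Curtis, and Wang proved that their sequential quadratic optimization (SQO) algorithm converges quadratically near an infeasible stationary point. They assume Lipschitz second derivatives, linear independence, strict complementarity, second-order sufficiency, convergent primal iterates, exact Hessians, unit steps, nearby multipliers, and the use of the nearby subproblem solutions. We give a short, elementary proof under the same hypotheses. Subtracting the stationary point from the linear system for a step yields one estimate that covers both phases of the algorithm. No auxiliary penalty problem, solution path, implicit function theorem, or Newton convergence theorem is needed. The resulting bound is sharper than the original and also gives Q-superlinear convergence of the primal iterates.

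**Key words.** nonlinear optimization, sequential quadratic optimization, infeasibility detection, quadratic convergence

**AMS subject classifications.** 49M15, 65K05, 90C30, 90C55

## 1. Introduction

When the constraints of a nonlinear optimization problem are incompatible, a solver should quickly reach a stationary point of the constraint violation. The algorithm SQuID of Burke, Curtis, and Wang [1] is designed to do so with at most two quadratic optimization (QO) subproblems per iteration. The first ignores the objective, and the second weights it by a penalty parameter $\rho$. The central result of that paper, [1, Theorem 4.25], states that under standard local assumptions the iterates converge quadratically to an infeasible stationary point.

The purpose of this paper is to simplify the proof of that theorem. The original argument constructs a point that moves with $\rho$, shows that the second step is a Newton step toward it, and transfers the estimate back to the stationary point. This detour can be avoided. The term $\rho\nabla f$ can be left on the right-hand side of the step equations, where it contributes an error of order $\rho$. Both steps are then measured against the same fixed point, and so is any convex combination of them. The complete proof consists of Lemma 4.2 and the three paragraphs following Theorem 4.5. Its tools are Taylor's theorem and the invertibility of one matrix.

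Section 2 reviews related arguments, and section 3 recalls the algorithm. Section 4 contains the proof. It also shows that the subproblem solutions specified in the theorem exist, and it recovers the companion result for Karush–Kuhn–Tucker (KKT) points. Section 5 gives an example, and section 6 concludes. The global convergence theory of [1] is neither used nor revisited.

## 2. Literature review

Fast local convergence of an SQO method to an infeasible stationary point was established by Byrd, Curtis, and Nocedal [3], and the analysis in [1] builds on theirs. That analysis introduces an auxiliary problem depending on $\rho$ and obtains a path $(x_\rho,\lambda_\rho)$ of its solutions from the implicit function theorem [1, Lemmas 4.21 and 4.22]. It then applies Newton's convergence theorem twice, once with constants uniform in $\rho$ [1, Lemma 4.24], and finally combines estimates that have different centers. The later interior-point analysis of Dai, Liu, and Sun also works around a parameter-dependent point [5, Lemmas 5.10 and 5.11]. Our proof removes these steps.

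The technique that replaces them is classical. Subtracting the solution from the Newton equations is the textbook way to prove quadratic convergence [8], and treating an extra term as a residual is the idea behind inexact Newton methods [7]. Indeed, [1] already describes its algorithm as a perturbed SQO method, citing [4]. There are general theories of inexact Newton methods for generalized equations [9, 10] and of Newton's method for convex-composite problems [2]. To apply them here, one would have to verify a regularity property of a set-valued mapping and still bound the perturbations caused by the second phase. The direct calculation requires none of this machinery.

Our contribution is to apply that calculation to both phases of SQuID at once. The supplementary Lemma 4.3 is a version of the active-set identification result in [1, Lemma 4.23], which goes back to Robinson [11]. No result from these papers is invoked without proof.

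## 3. Algorithm description

Consider the problem
$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c^{\mathcal E}(x)=0,\quad c^{\mathcal I}(x)\le 0 .
$$
Superscripts select components, $c=(c^{\mathcal E},c^{\mathcal I})$, the columns of $\nabla c$ are the constraint gradients, and $\|\cdot\|$ is the Euclidean norm. Let
$$
\mathcal F(x,\rho,\lambda):=\rho f(x)+\lambda^Tc(x),\qquad H(x,\rho,\lambda):=\nabla^2_{xx}\mathcal F(x,\rho,\lambda).
$$

Put $a^i=-1$ for $i\in\mathcal E$ and $a^i=0$ for $i\in\mathcal I$, and let $\Lambda:=\prod_i[a^i,1]$. With
$$
h(y):=\max_{\lambda\in\Lambda}\lambda^Ty=\sum_{i\in\mathcal E}|y^i|+\sum_{i\in\mathcal I}\max\{y^i,0\},
$$
the constraint violation, its local model, and the model reduction are
$$
v(x):=h(c(x)),\qquad l(d;x):=h(c(x)+\nabla c(x)^Td),\qquad \Delta l(d;x):=v(x)-l(d;x).
$$
A pair $(x,\lambda)$ is *stationary for $v$* if $\nabla c(x)\lambda=0$ and $\lambda\in\partial h(c(x))$. If also $v(x)>0$, then $x$ is an *infeasible stationary point*. Writing $[t]^\pm:=\max\{\pm t,0\}$, the algorithm measures stationarity by
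$$
\mathcal R(x,\lambda):=\max\Big\{\|\nabla c(x)\lambda\|_\infty,\ \max_i|1-\lambda^i|\,[c^i(x)]^+,\ \max_i|\lambda^i-a^i|\,[c^i(x)]^-\Big\}.
$$
For twice continuously differentiable $c$, this function is locally Lipschitz, and it vanishes at stationary pairs.

The two subproblems can be written in a common form. Given a set $\mathcal T$ of constraints to be enforced, form $\Lambda_{\mathcal T}$ from $\Lambda$ by replacing the $i$th interval with $\mathbb R$ for $i\in\mathcal T\cap\mathcal E$ and with $[0,\infty)$ for $i\in\mathcal T\cap\mathcal I$. Then $h_{\mathcal T}(y):=\sup_{\lambda\in\Lambda_{\mathcal T}}\lambda^Ty$ equals $h(y)$ if $y^{\mathcal T\cap\mathcal E}=0$ and $y^{\mathcal T\cap\mathcal I}\le0$, and it equals $+\infty$ otherwise. The subproblem $\mathrm{QO}(x,\rho,\lambda,\mathcal T)$ is
$$
\min_d\ q(d):=\rho\nabla f(x)^Td+\tfrac12d^TH(x,\rho,\lambda)d+h_{\mathcal T}(c(x)+\nabla c(x)^Td).
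$$
Its KKT pairs $(d,\mu)$ are the solutions of
$$
H(x,\rho,\lambda)d+\nabla_x\mathcal F(x,\rho,\mu)=0,\qquad \mu\in\partial h_{\mathcal T}(c(x)+\nabla c(x)^Td).\tag{3.1}
$$
Here $\mu\in\partial h_{\mathcal T}(y)$ means that $\mu\in\Lambda_{\mathcal T}$, with $\mu^i$ at the right endpoint of its interval when $y^i>0$ and at the left endpoint when $y^i<0$. Subproblems (3.7) and (3.9) of [1] take this form once their slack variables are eliminated.

The following is a nonterminating iteration of SQuID with exact Hessians. The constants satisfy $\beta,\theta,\delta\in(0,1)$ and $\kappa_\rho,\kappa_\lambda>0$.

**Algorithm 1** (iteration $k$ of SQuID, from $x_k$, $\rho_k>0$, $\bar\lambda_k\in\Lambda$, and $\hat\lambda_k$).

1. Obtain $(\bar d_k,\bar\lambda_{k+1})$ from $\mathrm{QO}(x_k,0,\bar\lambda_k,\emptyset)$. Let $\mathcal T_k$ index the linearized constraints that $\bar d_k$ satisfies.
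2. If
$$
v(x_k)>0\quad\text{and}\quad\Delta l(\bar d_k;x_k)\le\theta v(x_k),\tag{3.2}
$$
then define $\hat\rho_k$ and reset $\hat\lambda_k$ so that
$$
\hat\rho_k=\min\{\rho_k,\kappa_\rho\mathcal R(x_k,\bar\lambda_{k+1})^2\},\qquad\|\hat\lambda_k-\bar\lambda_k\|\le\kappa_\lambda\mathcal R(x_k,\bar\lambda_{k+1})^2.\tag{3.3}
$$
Otherwise, put $\hat\rho_k=\rho_k$ and keep $\hat\lambda_k$.
3. Obtain $(\hat d_k,\hat\lambda_{k+1})$ from $\mathrm{QO}(x_k,\hat\rho_k,\hat\lambda_k,\mathcal T_k)$.
4. Put $d_k=w_k\bar d_k+(1-w_k)\hat d_k$, using the least $w_k\in[0,1]$ for which $\Delta l(d_k;x_k)\ge\beta\Delta l(\bar d_k;x_k)$.
5. By the rules in [1], either keep $\rho_{k+1}=\hat\rho_k$ or choose $\rho_{k+1}\in(0,\delta\hat\rho_k]$. Put $x_{k+1}=x_k+\alpha_kd_k$, with $\alpha_k$ found by a line search on $\rho_{k+1}f+v$.

No further details of step 5 are needed. From now on, $\hat\lambda_k$ denotes the value used in step 3.

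## 4. Convergence analysis

We first study a single subproblem near a reference triple $(x_*,\rho_*,\lambda_*)$ and then turn to the iterates. Throughout,
$$
\mathcal W:=\{i:c^i(x_*)=0\},\qquad A(x):=\nabla c^{\mathcal W}(x).
$$
The set $\mathcal W$ may be empty. In the proofs, constants implied by $O(\cdot)$ depend only on the problem, the reference triple, and the constants of the algorithm.

### 4.1. Well-posedness and accuracy of a step

**Definition 4.1.** *The triple $(x_*,\rho_*,\lambda_*)$ is* regular *if the following hold:*

(a) *$f$ and $c$ have Lipschitz second derivatives near $x_*$, and $\nabla_x\mathcal F(x_*,\rho_*,\lambda_*)=0$.*

(b) *$A_*:=A(x_*)$ has full column rank.*

(c) *$H_*:=H(x_*,\rho_*,\lambda_*)$ is positive definite on the null space of $A_*^T$.*

The steps considered in [1, Theorem 4.25] solve the following linear system in $(d,\mu)$, which expresses the equations in [1, (4.26)–(4.27)]:
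$$
H(x,\rho,\lambda)d+\nabla_x\mathcal F(x,\rho,\mu)=0,\qquad c^{\mathcal W}(x)+A(x)^Td=0,\qquad\mu^i=\lambda_*^i\ \ (i\notin\mathcal W).\tag{4.1}
$$
All of our rates come from the next estimate.

**Lemma 4.2.** *Let $(x_*,\rho_*,\lambda_*)$ be regular. There is $M>0$ such that, for all $(x,\rho,\lambda)$ near this triple, (4.1) has a unique solution, and this solution satisfies*
$$
\|x+d-x_*\|+\|\mu-\lambda_*\|\le M\Big(\|x-x_*\|\big(\|x-x_*\|+\|\lambda-\lambda_*\|\big)+|\rho-\rho_*|\Big).\tag{4.2}
$$

*Proof.* Write $u=x-x_*$, $H=H(x,\rho,\lambda)$, $A=A(x)$, and $g(x)=\nabla_x\mathcal F(x,\rho_*,\lambda_*)$. Given the last condition in (4.1), the first two are equivalent to
$$
\begin{bmatrix}H&A\\A^T&0\end{bmatrix}
\begin{bmatrix}x+d-x_*\\(\mu-\lambda_*)^{\mathcal W}\end{bmatrix}
=\begin{bmatrix}Hu-g(x)-(\rho-\rho_*)\nabla f(x)\\A^Tu-c^{\mathcal W}(x)\end{bmatrix}.\tag{4.3}
$$
The matrix is nonsingular at the reference triple. Indeed, $H_*p+A_*z=0$ and $A_*^Tp=0$ give $p^TH_*p=0$, so $p=0$ and then $z=0$. By continuity, the matrix has a uniformly bounded inverse nearby.

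Since $g(x_*)=0$ and $c^{\mathcal W}(x_*)=0$, Taylor's theorem gives
$$
Hu-g(x)=(H-H_*)u+O(\|u\|^2),\qquad A^Tu-c^{\mathcal W}(x)=O(\|u\|^2).
$$
Moreover, $\|H-H_*\|=O(\|u\|+\|\lambda-\lambda_*\|+|\rho-\rho_*|)$. Substituting these bounds into (4.3) proves (4.2). ∎

The main theorem takes as a hypothesis, here as in [1], that the steps solve (4.1). The next lemma is therefore not part of its proof. It shows that this hypothesis simply asks the QO solver to return the nearby local solution.

**Lemma 4.3.** *Let $(x_*,\rho_*,\lambda_*)$ be regular. Suppose $\lambda_*\in\partial h_{\mathcal T}(c(x_*))$, with $\lambda_*^i$ interior to the $i$th interval of $\Lambda_{\mathcal T}$ for each $i\in\mathcal W$. Then, for $(x,\rho,\lambda)$ near the reference triple, the solution $(d,\mu)$ of (4.1) has the following properties:*

(a) *It is the unique KKT pair of $\mathrm{QO}(x,\rho,\lambda,\mathcal T)$ in a fixed neighborhood of $(0,\lambda_*)$, and $y:=c(x)+\nabla c(x)^Td$ has the same positive, zero, and negative index sets as $c(x_*)$.*

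(b) *The step $d$ is a strict local minimizer of that subproblem.*

*Proof.* For any $(x,d,\mu)$ near $(x_*,0,\lambda_*)$, the component $y^i$ has the nonzero sign of $c^i(x_*)$ for $i\notin\mathcal W$, and $\mu^i$ is interior to its interval for $i\in\mathcal W$. Hence $\mu\in\partial h_{\mathcal T}(y)$ holds exactly when $y^{\mathcal W}=0$ and $\mu^i=\lambda_*^i$ for $i\notin\mathcal W$. Thus (3.1) and (4.1) are equivalent in this neighborhood. By (4.2), the solution of (4.1) lies in it when $(x,\rho,\lambda)$ is close enough to the reference triple. This proves (a).

For (b), we use the Finsler–Debreu observation [6] that $H_*+\tau A_*A_*^T\succ0$ for some $\tau>0$. Otherwise there would be unit vectors $p_j$ with $p_j^TH_*p_j+j\|A_*^Tp_j\|^2\le0$, and a limit point of these would violate Definition 4.1(c). By continuity, $H+\tau AA^T\succ0$ nearby.

Choose $\sigma>0$ so that $\mu+z\in\Lambda_{\mathcal T}$ whenever $z$ is supported on $\mathcal W$ and $\|z\|\le\sigma$. Maximizing over these multipliers, and using $y^{\mathcal W}=0$ and $\mu^Ty=h_{\mathcal T}(y)$, gives
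$$
h_{\mathcal T}(y+\nabla c(x)^Tp)\ge h_{\mathcal T}(y)+\mu^T\nabla c(x)^Tp+\sigma\|A^Tp\|.
$$
By the first equation in (4.1), every $p\ne0$ with $\tau\|A^Tp\|\le2\sigma$ therefore satisfies
$$
q(d+p)-q(d)\ge\tfrac12p^THp+\sigma\|A^Tp\|\ge\tfrac12p^T(H+\tau AA^T)p>0.\qquad∎
$$

### 4.2. Local convergence to an infeasible stationary point

The following is [1, Assumption 4.19] in our notation.

**Assumption 4.4.** *The pair $(x_*,\bar\lambda_*)$ is stationary for $v$, and the following hold:*

(a) *$(x_*,0,\bar\lambda_*)$ is regular.*

(b) *$a^i<\bar\lambda_*^i<1$ for all $i\in\mathcal W$.*

(c) *$x_k\to x_*$, and for all large $k$ the Hessians are exact and $\alpha_k=1$.*

Take $(x_*,0,\bar\lambda_*)$ as the reference triple. Call iteration $k$ *local* if $(\bar d_k,\bar\lambda_{k+1})$ solves (4.1) at $(x_k,0,\bar\lambda_k)$ and $(\hat d_k,\hat\lambda_{k+1})$ solves it at $(x_k,\hat\rho_k,\hat\lambda_k)$. Define
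$$
s_k:=\|x_k-x_*\|,\qquad e_k:=s_k+\|\bar\lambda_k-\bar\lambda_*\|,\qquad t_k:=\|\hat\lambda_k-\bar\lambda_k\|.
$$

**Theorem 4.5.** *Suppose Assumption 4.4 holds and $v(x_*)>0$. There are $\varepsilon,C>0$ such that the following hold for all sufficiently large $k$ and $k_0$.*

(a) *If iteration $k$ is local and $e_k,t_k,\hat\rho_k\le\varepsilon$, then, however $\hat\rho_k\ge0$ and $\hat\lambda_k$ were chosen,*
$$
e_{k+1}\le C\big(s_ke_k+s_kt_k+\hat\rho_k\big).\tag{4.4}
$$

(b) *If iteration $k$ is local and $e_k\le\varepsilon$, then (3.2) holds, the update (3.3) gives $\hat\rho_k+t_k\le Cs_k^2$, and*
$$
e_{k+1}\le Cs_ke_k\le Ce_k^2.\tag{4.5}
$$

(c) *Suppose $e_{k_0}\le\varepsilon$ and all iterations $k\ge k_0$ are local. Then $(x_k,\bar\lambda_k)\to(x_*,\bar\lambda_*)$ Q-quadratically and $x_k\to x_*$ Q-superlinearly. If step 2 is replaced by any rule that yields $\hat\rho_k=o(e_k)$ and $t_k\to0$, then $(x_k,\bar\lambda_k)\to(x_*,\bar\lambda_*)$ Q-superlinearly.*

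*Proof.* For (a), apply Lemma 4.2 to each phase:
$$
\|x_k+\bar d_k-x_*\|+\|\bar\lambda_{k+1}-\bar\lambda_*\|\le Ms_ke_k,\tag{4.6}
$$
$$
\|x_k+\hat d_k-x_*\|\le M\big(s_k(e_k+t_k)+\hat\rho_k\big).\tag{4.7}
$$
Since $x_{k+1}$ is a convex combination of $x_k+\bar d_k$ and $x_k+\hat d_k$, the error $e_{k+1}$ is at most the sum of the two left-hand sides. This gives (4.4).

For (b), note that (4.6) requires only that $e_k$ be small. It shows that $\|\bar d_k\|$ and $\|\bar\lambda_{k+1}-\bar\lambda_*\|$ are $O(s_k)$. As $h$ is Lipschitz, $\Delta l(\bar d_k;x_k)=O(s_k)$, whereas $v(x_k)\to v(x_*)>0$. Hence (3.2) holds. As $\mathcal R$ is locally Lipschitz and vanishes at $(x_*,\bar\lambda_*)$, we also have $\mathcal R(x_k,\bar\lambda_{k+1})=O(s_k)$. Thus (3.3) gives $\hat\rho_k+t_k=O(s_k^2)$. Part (a) now applies and, since $s_k\le e_k$, yields (4.5) after $C$ is enlarged.

For (c), reduce $\varepsilon$ so that $\varepsilon\le1$ and $C\varepsilon\le\frac14$. By (4.5) and induction, $e_{k+1}\le Ce_k^2\le\frac14e_k$ for all $k\ge k_0$, and $s_{k+1}\le Ce_ks_k$. These are the first two claims. Under the alternative rule, there are $\eta_k\to0$ with $\hat\rho_k\le\eta_ke_k$ and $t_k\le\eta_k\le\varepsilon$ for $k\ge k_0$, provided $k_0$ is large. Then (4.4) and induction give
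$$
e_{k+1}\le C(e_k+2\eta_k)e_k\le\tfrac34e_k .
$$
Hence $e_k\to0$, and the factor $C(e_k+2\eta_k)$ tends to zero. ∎

Theorem 4.5 contains every assertion of [1, Theorem 4.25]. The quantity $e_k$ is equivalent to the primal-dual error norm used there, and the closeness hypotheses there say that $e_k$ and $t_k$ are small. By (b), the algorithm itself makes $\hat\rho_k$ small. Since $s_k\le e_k$, inequality (4.4) implies
$$
e_{k+1}\le Ce_k^2+O(\|\hat\lambda_k-\bar\lambda_k\|)+O(\hat\rho_k),
$$
which is [1, (4.30)]. Parts (b) and (c) give the stated orders of the updates and the quadratic rate. Finally, the superlinear assertion in [1] assumes $\hat\rho_k=o(e_k)$ and $t_k=o(e_k)$. The latter implies $t_k\to0$, because $x_k\to x_*$ and $\bar\lambda_k\in\Lambda$ keep $e_k$ bounded.

Local iterations are available whenever $k$ is large and $e_k$ is small. Lemma 4.3 with $\mathcal T=\emptyset$ supplies the first step and shows that $\mathcal T_k$ is the set of constraints satisfied at $x_*$. The bound $\hat\rho_k+t_k=O(s_k^2)$ used only that step, so $(x_k,\hat\rho_k,\hat\lambda_k)$ is near the reference triple. Passing from $\Lambda$ to $\Lambda_{\mathcal T_k}$ preserves interior points, the intervals of violated constraints, and the left endpoint $0$ for inequalities. Lemma 4.3 therefore supplies the second step as well.

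### 4.3. Local convergence to a KKT point

The same two lemmas handle the feasible case with a different reference triple.

**Assumption 4.6.** *The triple $(x_*,\rho_*,\hat\lambda_*)$ is regular, $\rho_*>0$, $v(x_*)=0$, and the following hold:*

(a) *$\hat\lambda_*^i>0$ for $i\in\mathcal I\cap\mathcal W$, and $\hat\lambda_*^i=0$ for $i\in\mathcal I\setminus\mathcal W$.*

(b) *$(x_k,\rho_k)\to(x_*,\rho_*)$.*

(c) *For all large $k$, the Hessians are exact, $\alpha_k=1$, and $l(\bar d_k;x_k)=0$.*

**Theorem 4.7.** *Suppose Assumption 4.6 holds, $k$ is large, and $(x_k,\hat\lambda_k)$ is near $(x_*,\hat\lambda_*)$. Then (4.1), with reference triple $(x_*,\rho_*,\hat\lambda_*)$, gives a strict local solution of the second subproblem. If step 3 returns this solution, then $d_k=\hat d_k$ and*
$$
\|x_{k+1}-x_*\|+\|\hat\lambda_{k+1}-\hat\lambda_*\|\le M\big(\|x_k-x_*\|+\|\hat\lambda_k-\hat\lambda_*\|\big)^2 .
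$$

*Proof.* For large $k$ we have $\mathcal T_k=\mathcal E\cup\mathcal I$ and $\Delta l(\bar d_k;x_k)=v(x_k)$. Thus (3.2) fails, and step 2 changes nothing. Each reduction in step 5 multiplies the penalty parameter by at most $\delta$, so $\rho_k\to\rho_*>0$ forces $\hat\rho_k=\rho_*$ eventually. Lemma 4.3 gives the local solution and $l(\hat d_k;x_k)=0$, so $w_k=0$. The estimate follows from (4.2) with $\rho=\rho_*$. ∎

In place of the condition $l(\bar d_k;x_k)=0$, [1, Theorem 4.28] imposes Assumption 4.4 at the feasible point, takes $e_k$ small, and uses the nearby first-phase solutions. In that setting, (4.6) gives $e_{j+1}\le s_{j+1}+Ms_je_j$. Since $s_j\to0$, the error $e_j$ stays small for all $j\ge k$ when $k$ is large, and Lemma 4.3(a) gives $l(\bar d_j;x_j)=0$. Theorem 4.7 therefore covers that result.

## 5. An example

The term $\hat\rho_k$ in (4.4) cannot be replaced by one of smaller order. Consider
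$$
\min_{x\in\mathbb R}\ x\quad\text{s.t.}\quad1+\tfrac12x^2=0,
$$
for which $x_*=0$, $\bar\lambda_*=1$, and $\mathcal W=\emptyset$. With $\bar\lambda_k=\hat\lambda_k=1$, system (4.1) gives $\bar d_k=-x_k$ and $\hat d_k=-x_k-\hat\rho_k$.

For small $x_k$ and $d$ we have $\Delta l(d;x_k)=-x_kd$. Hence $w_k=0$ whenever $\hat\rho_k\le(1-\beta)|x_k|$, and a unit step gives $e_{k+1}=\hat\rho_k$ exactly. In this regime, the rate is quadratic precisely when $\hat\rho_k=O(e_k^2)$ and superlinear precisely when $\hat\rho_k=o(e_k)$.

## 6. Conclusion

Under the local hypotheses of [1], rapid infeasibility detection by SQuID follows from the identity (4.3), applied once to each subproblem. The identity also separates the roles of the two updates in (3.3). The penalty parameter enters the error at first order and must shrink quadratically to guarantee a quadratic rate. The gap between the two multiplier estimates enters only through the Hessian, so it is multiplied by the primal error. By (4.4), a gap of order $e_k$ already suffices, where the estimate in [1] requires order $e_k^2$.

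## References

[1] J. V. Burke, F. E. Curtis, and H. Wang, *A sequential quadratic optimization algorithm with rapid infeasibility detection*, SIAM J. Optim., 24 (2014), pp. 839–872.

[2] J. V. Burke and A. Engle, *Strong metric (sub)regularity of KKT mappings for piecewise linear-quadratic convex-composite optimization*, arXiv:1805.01073, 2018.

[3] R. H. Byrd, F. E. Curtis, and J. Nocedal, *Infeasibility detection and SQP methods for nonlinear optimization*, SIAM J. Optim., 20 (2010), pp. 2281–2299.

[4] D. Cores and R. A. Tapia, *Perturbation lemma for the Newton method with application to the SQP Newton method*, J. Optim. Theory Appl., 97 (1998), pp. 271–280.

[5] Y.-H. Dai, X.-W. Liu, and J. Sun, *A primal-dual interior-point method capable of rapidly detecting infeasibility for nonlinear programs*, arXiv:1807.02900, 2018.

[6] G. Debreu, *Definite and semidefinite quadratic forms*, Econometrica, 20 (1952), pp. 295–300.

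[7] R. S. Dembo, S. C. Eisenstat, and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., 19 (1982), pp. 400–408.

[8] J. E. Dennis and R. B. Schnabel, *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*, SIAM, Philadelphia, 1996.

[9] A. L. Dontchev and R. T. Rockafellar, *Convergence of inexact Newton methods for generalized equations*, Math. Program., 139 (2013), pp. 115–137.

[10] A. F. Izmailov and M. V. Solodov, *Newton-Type Methods for Optimization and Variational Problems*, Springer, Cham, 2014.

[11] S. M. Robinson, *A quadratically-convergent algorithm for general nonlinear programming problems*, Math. Programming, 3 (1972), pp. 145–156.
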